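# A Short Proof of the Switching Investments Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the payoff guarantee of Koolen and de Rooij for their two-way trading strategy. The original argument modifies the price path in several stages before estimating a multiple integral. We leave the path as it is and use a single backward induction, whose step contains one elementary integral. The proof covers the same priors and regularisations, applies to all càdlàg logprice functions, and halves one of the additive constants.

## 1 Introduction

*Nature* reveals, as time passes, the logprice $\Lambda:[0,T]\to\mathbb R$ of an asset. *Investor* owns one unit of capital, which he may move back and forth between the asset (A) and cash (B). The logarithm of his final capital is his *payoff*.

Koolen and de Rooij [4] study a strategy $\pi$ that sells after rises and buys after falls, averaging over the sizes of the moves that trigger its trades. These sizes have a prior density, also written $\pi$, and we put $\ell=-\ln\pi$. The main theorem of that paper [4, Theorem 5] is the following. If $z_0,\dots,z_m$ are the successive extrema of any regularisation of $\Lambda$ (see Section 2.1), and $\Delta_i=|z_i-z_{i-1}|$, then

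$$\pi{*}\Lambda\;\ge\;\sum_{i=1}^m(z_i-z_{i-1})_+-\sum_{i=1}^m\ell(\Delta_i)-(m-1)c_\pi-\ln2-2\epsilon_\pi. \tag{1}$$

Here $\pi{*}\Lambda$ is the payoff, and the constants $\epsilon_\pi,c_\pi>0$ are defined by

$$(\mathrm e^{\epsilon_\pi}-1)\,\pi(2\epsilon_\pi)=1\qquad\text{and}\qquad c_\pi=-\ln(1-\mathrm e^{-\epsilon_\pi}). \tag{2}$$

We prove (1) with $\epsilon_\pi$ in place of $2\epsilon_\pi$. Working backwards in time, we keep track of two numbers: a price level, and a guarantee for any fresh investment that bets on a move towards that level. The level is shifted only as far as needed to stay within $\epsilon_\pi$ of each $z_i$ in turn, and every shift multiplies the guarantee by a factor of at least one. The first equation in (2) is exactly the condition that closes this induction.

**Related Work.** We discuss the original proof first, and then the sources of the other ideas that we use.

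*The Original Proof.* The argument in [4] has four stages.

1. Jumps are removed by a change of variables on the space of strategies (Theorem 1).
2. An induction on switches shows that regularising a continuous path cannot raise the payoff (Theorem 2).
3. An $m$-fold integral is estimated for paths with well-separated extrema (Theorem 3).
4. A pruning algorithm enforces this separation. Its effect on the bound is tracked through its main loop and through a case analysis at both ends of the path (Lemma 3 and Theorem 4).

We need none of these statements, since we never compare the payoffs on two paths and never require separation. We do keep several ideas from [4]: the elementary properties of the prior, the symmetry between asset and cash, the restriction to trades made near an extremum, and the use of the monotonicity of $\mathrm e^x\pi(x)$ to deal with jumps. The two cases in our Lemma 3 follow the base case of their Theorem 2.

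A journal version of [4] appeared as [5]. Our numbering and comparisons refer to [4], the version whose proofs we have examined. We know of no proof of (1) by a different method.

*Mixtures of Thresholds.* Averaging over the price at which to sell is a standard device in one-way trading [2] and in the hedging of lookback options [1]. Koolen and Vovk [6] characterise the guarantees that can be given in terms of one large upcrossing.

*The Play Operator.* A point that moves only when it must in order to stay close to an input is known in the theory of hysteresis as the *play operator* [7]. Its relation to truncated variation is studied in [3, 8]. Our level is this operator run backwards in time, although we use no theorem about it.

**Outline.** Section 2 recalls the game and the strategy. Section 3 contains the induction and ends with the payoff bound.

## 2 Setting

We describe the moves of both players, and then choose a unit of account in which A and B are interchangeable. The words *increasing* and *decreasing* are meant in the weak sense, and $\Lambda|_s^t$ stands for $\Lambda(t)-\Lambda(s)$.

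### 2.1 Nature's Play

We allow any $\Lambda:[0,T]\to\mathbb R$ that is càdlàg, i.e. right-continuous with left limits. This includes discrete plays, which are constant between integer times. The assumption serves only to make the strategies below well defined.

A *regularisation* of $\Lambda$ is a play $\Lambda'=\Lambda\circ f$, where $f:[0,T']\to[0,T]$ is increasing, $f(0)=0$ and $f(T')=T$. In (1), the numbers $z_0,\dots,z_m$ are the logprices at the local extrema of $\Lambda'$ in order of time, beginning with $z_0=\Lambda'(0)$ and ending with $z_m=\Lambda'(T')$. At a jump, an extremum may be a one-sided limit that is not attained.

### 2.2 Investor's Strategy

Let $\boldsymbol\delta=\delta_1,\delta_2,\dots$ be nonnegative thresholds. A *price-switched* strategy keeps all its capital in A and in B during alternating *stays*. If its $i$th stay is in A, that stay ends at the first time the logprice is at least $\delta_i$ above its value at the start of the stay. If the stay is in B, it ends at the first time the logprice is at least $\delta_i$ below that value. The strategy $\boldsymbol\delta^{\mathrm A}$ begins in A, and $\boldsymbol\delta^{\mathrm B}$ begins in B. (This is the rule described in words and implemented in [4]. The displayed recursion there has the labels "even" and "odd" interchanged.)

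The payoffs $\boldsymbol\delta^{\mathrm A}{*}\Lambda$ and $\boldsymbol\delta^{\mathrm B}{*}\Lambda$ are the sums of the increments of $\Lambda$ over the stays in A, with the last stay cut off at $T$. The strategy $\pi$ spreads its capital over both starting positions and over independent thresholds with density $\pi$, so that

$$\pi{*}\Lambda\;=\;\ln\int\Bigl(\tfrac12\exp(\boldsymbol\delta^{\mathrm A}{*}\Lambda)+\tfrac12\exp(\boldsymbol\delta^{\mathrm B}{*}\Lambda)\Bigr)\,\mathrm d\pi(\boldsymbol\delta).$$

Almost every $\boldsymbol\delta$ switches finitely often: since $\Lambda$ has left limits, infinitely many switches would force $\delta_i\to0$.

**Requirements on $\pi$.** As in [4], the density $\pi$ on $[0,\infty)$ is log-convex and $\mathrm e^x\pi(x)$ is increasing. The statement (1) also presupposes that (2) has a solution $\epsilon_\pi$. The following facts come from [4, Lemma 1], and we include their proof.

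**Lemma 1.** *The density $\pi$ is positive, decreasing and continuous, and*

$$\pi(d)\;\le\;\int_d^\infty\pi(x)\,\mathrm dx\;\le\;1\qquad\text{for all }d\ge0.$$

*Proof.* A log-convex function is convex, and a convex density on $[0,\infty)$ decreases, for otherwise it would tend to infinity. Together with the second requirement this gives $\mathrm e^{d-x}\pi(d)\le\pi(x)\le\pi(d)$ for $x\ge d$. Continuity follows, as does positivity because $\pi(0)>0$. For the display, integrate the left inequality over $x\ge d$. □

### 2.3 Centring the Payoff

Start $\boldsymbol\delta^{\mathrm A}$ afresh at time $s$, and subtract $\frac12\Lambda|_s^T$ from its payoff. We call the exponential of the result its *centred capital*, and write $K_{\mathrm A}(s)$ for the average of the centred capital over $\boldsymbol\delta$. We define $K_{\mathrm B}(s)$ from $\boldsymbol\delta^{\mathrm B}$ in the same way. Then

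$$\pi{*}\Lambda\;=\;\tfrac12\Lambda|_0^T+\ln\bigl(K_{\mathrm A}(0)+K_{\mathrm B}(0)\bigr)-\ln2. \tag{3}$$

A stay from $s$ to $t$ multiplies the centred capital by $\exp(\frac12\Lambda|_s^t)$ if it is in A, and by $\exp(-\frac12\Lambda|_s^t)$ if it is in B. This has two consequences.

- *Symmetry.* Replacing $\Lambda$ by $-\Lambda$ exchanges $K_{\mathrm A}$ and $K_{\mathrm B}$.
- *Restarting.* Suppose that $\delta_1$ makes $\boldsymbol\delta^{\mathrm A}$, started at time $s$, sell at time $\tau$. The remaining thresholds are again independent with density $\pi$. So the average centred capital given $\delta_1$ is $\exp(\frac12\Lambda|_s^\tau)\,K_{\mathrm B}(\tau)$.

## 3 Payoff Bound

We formulate the induction hypothesis in Section 3.1, verify it at the end-time in Section 3.2, and carry it backwards in Section 3.3. The bound is read off in Section 3.4. From now on we write $\epsilon=\epsilon_\pi$ and $c=c_\pi$, so that (2) gives $\ell(2\epsilon)=\epsilon-c$.

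### 3.1 The Worth of a Level

For $x,d\ge0$ let

$$\varphi(x):=\tfrac12x-\ell(x)-c\qquad\text{and}\qquad p(d):=\min\{\pi(2\epsilon),\,\pi(d+\epsilon)\}.$$

The number $\varphi(x)$ is what a move of size $x$ contributes to (1) after centring. Note that $\varphi(2\epsilon)=0$, and that $p(d)=\pi(2\epsilon)$ for $d\le\epsilon$.

**Lemma 2.** *The function $\mathrm e^dp(d)$ is increasing. Moreover, for all $d,D\ge0$,*

$$\mathrm e^{D/2}\,p(d+D)\;\ge\;\mathrm e^{\varphi(2\epsilon+D)}\,p(d), \tag{4}$$

$$\varphi(2\epsilon+D)\;\ge\;\varphi(x)\qquad\text{whenever }0\le x\le2\epsilon+D. \tag{5}$$

*Proof.* The function $\mathrm e^dp(d)$ is a minimum of two increasing functions. For (4), put $y=\max\{2\epsilon,d+\epsilon\}$, so that $p(d)=\pi(y)$. Since $\pi$ is decreasing and log-convex,

$$\frac{p(d+D)}{p(d)}\;\ge\;\frac{\pi(y+D)}{\pi(y)}\;\ge\;\frac{\pi(2\epsilon+D)}{\pi(2\epsilon)}\;=\;\mathrm e^{\varphi(2\epsilon+D)-D/2}.$$

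Finally, $\varphi$ is convex and $\varphi(0)\le0=\varphi(2\epsilon)$. Hence it is nonpositive on $[0,2\epsilon]$, and nonnegative and increasing on $[2\epsilon,\infty)$. This gives (5). □

The last observation also confirms that (2) determines $\epsilon$ uniquely: the quantity $(\mathrm e^x-1)\pi(2x)=(1-\mathrm e^{-x})\,\mathrm e^{c+\varphi(2x)}$ is below $1$ for $x<\epsilon$ and above $1$ for $x>\epsilon$.

**Definition 1.** *A level $w\in\mathbb R$ is* worth $V>0$ at time $t$ *if for every $s\in[0,t]$, writing $d=|w-\Lambda(s)|$,*

$$K_{\mathrm A}(s)\ge V\mathrm e^{d/2}p(d)\ \text{ if }\Lambda(s)\le w,\qquad\quad K_{\mathrm B}(s)\ge V\mathrm e^{d/2}p(d)\ \text{ if }\Lambda(s)\ge w.$$

A level that is worth $V$ at some time is worth $V$ at all earlier times. By symmetry, the definition is unaffected when $\Lambda$ and $w$ both change sign.

### 3.2 Starting at the End

**Lemma 3 (Final Level).** *The level $\Lambda(T)$ is worth $1$ at time $T$.*

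*Proof.* Fix $s$. By symmetry assume $d=\Lambda|_s^T\ge0$, and start $\boldsymbol\delta^{\mathrm A}$ at time $s$ with $\delta_1\ge d$. If it finishes in B, its payoff is a sum of completed rises, and hence at least $\delta_1\ge d$. If it finishes in A, it has held the asset throughout except during completed falls, so its payoff is again at least $d$. In both cases its centred capital is at least $\mathrm e^{d/2}$. By Lemma 1,

$$K_{\mathrm A}(s)\;\ge\;\mathrm e^{d/2}\int_d^\infty\pi(x)\,\mathrm dx\;\ge\;\mathrm e^{d/2}\pi(d)\;\ge\;\mathrm e^{d/2}p(d).\qquad\square$$

### 3.3 Moving the Level

**Lemma 4 (Shift).** *Let $w$ be worth $V$ at time $t$. Let $w'$ be the point of $[\Lambda(t)-\epsilon,\Lambda(t)+\epsilon]$ nearest to $w$, and put $D=|w'-w|$. Then $w'$ is worth $V':=V\mathrm e^{\varphi(2\epsilon+D)}$ at time $t$.*

*Proof.* If $D=0$ then $V'=V$, and there is nothing to prove. Otherwise we may assume by symmetry that $w'=w+D$, in which case $\Lambda(t)=w'+\epsilon$.

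First take $s\le t$ with $\Lambda(s)=w'+d$ and $d\ge0$. This logprice lies $d+D$ above $w$, so the hypothesis and (4) give

$$K_{\mathrm B}(s)\;\ge\;V\mathrm e^{(d+D)/2}p(d+D)\;\ge\;V'\mathrm e^{d/2}p(d). \tag{6}$$

Next take $s\le t$ with $\Lambda(s)=w'-d$ and $d\ge0$. Start $\boldsymbol\delta^{\mathrm A}$ at time $s$ with $\delta_1=d+u$, where $0\le u\le\epsilon$. Since $\Lambda(t)=w'+\epsilon$, it sells at some time $\tau\le t$, at a logprice $w'+v$ with $v\ge u$. Thus (6) applies at time $\tau$. By restarting, and because $\mathrm e^vp(v)$ is increasing, the average centred capital given $\delta_1$ is

$$\mathrm e^{(d+v)/2}K_{\mathrm B}(\tau)\;\ge\;V'\mathrm e^{d/2}\,\mathrm e^vp(v)\;\ge\;V'\mathrm e^{d/2}\,\mathrm e^up(u)\;=\;V'\mathrm e^{d/2}\,\mathrm e^u\pi(2\epsilon).$$

This value of $\delta_1$ has prior density $\pi(d+u)\ge\pi(d+\epsilon)\ge p(d)$. Integrating over $u$ and using (2), we obtain

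$$K_{\mathrm A}(s)\;\ge\;V'\mathrm e^{d/2}p(d)\cdot\pi(2\epsilon)\int_0^\epsilon\mathrm e^u\,\mathrm du\;=\;V'\mathrm e^{d/2}p(d).\qquad\square$$

### 3.4 Collecting the Gains

**Theorem 1 (Payoff Bound).** *Let $z_0,\dots,z_m$ be the values of $\Lambda$ at any times $0=t_0\le\dots\le t_m=T$, or the extrema of any regularisation of $\Lambda$. With $\Delta_i=|z_i-z_{i-1}|$,*

$$\pi{*}\Lambda\;\ge\;\sum_{i=1}^m(z_i-z_{i-1})_+-\sum_{i=1}^m\ell(\Delta_i)-(m-1)c_\pi-\ln2-\epsilon_\pi.$$

*In particular, (1) holds.*

*Proof.* Suppose first that $z_i=\Lambda(t_i)$. Put $w_m=z_m$. For $i=m,\dots,1$, let $w_{i-1}$ be the point of $[z_{i-1}-\epsilon,z_{i-1}+\epsilon]$ nearest to $w_i$, and let $D_i=|w_i-w_{i-1}|$. Apply Lemma 3, and then Lemma 4 at the times $t_{m-1},\dots,t_0$. This shows that $w_0$ is worth $\exp\sum_i\varphi(2\epsilon+D_i)$ at time $0$.

Since $|w_0-\Lambda(0)|\le\epsilon$, one of $K_{\mathrm A}(0)$ and $K_{\mathrm B}(0)$ is at least $\pi(2\epsilon)$ times this worth. Moreover $\Delta_i\le2\epsilon+D_i$, because each $w_i$ is within $\epsilon$ of $z_i$. So (3) and (5) yield

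$$\pi{*}\Lambda\;\ge\;\tfrac12(z_m-z_0)+\sum_{i=1}^m\varphi(\Delta_i)-\ell(2\epsilon)-\ln2.$$

This is the claim, as $\frac12(z_i-z_{i-1})+\frac12\Delta_i=(z_i-z_{i-1})_+$ and $\ell(2\epsilon)=\epsilon-c$.

Now let the $z_i$ be the extrema of $\Lambda'=\Lambda\circ f$. Choose times $0=r_0\le\dots\le r_m=T'$ such that $\Lambda'(r_i)$ equals $z_i$, or is arbitrarily close to it if $z_i$ is a one-sided limit. Apply the first case with $t_i=f(r_i)$, and use the continuity of $\ell$. □

*Example 1.* Measure logprices in units of $\epsilon$, and let $\boldsymbol z=(0,5,4,8,2)$. The levels, computed from right to left, are $\boldsymbol w=(1,5,5,7,2)$. The proof credits Investor with moves of sizes $(6,2,4,7)$, which dominate the actual sizes $(5,1,4,6)$. The small dip from $5$ to $4$, which the proof in [4] has to prune away, simply leaves the level where it is. ◊

## 4 Conclusion

The guarantee of Koolen and de Rooij follows from one invariant, carried backwards along the path that Nature actually played. Jumps are absorbed by the inequality $v\ge u$ in Lemma 4. Fluctuations between the chosen times do no harm, because Definition 1 covers every earlier starting time. Small moves, including those at either end of the path, are covered by (5). The strategy itself is unchanged, so the implementation in [4, Section 4] satisfies the slightly sharper bound of Theorem 1.
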